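# Bounding the gain of a sweep in the modularity landscape: Algorithmic detectability limit of the simple greedy algorithm with a fixed number of sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A count of metastable states predicts that greedy modularity maximization detects two planted groups once the signal-to-noise ratio $\lambda^2$ exceeds a constant. We prove that no constant suffices when the number of sweeps is bounded. We consider single spin flips from a random initial state, with the vertices scanned repeatedly in one random order, on the symmetric stochastic block model with $N$ vertices and average degree between $1$ and a small power of $N$. For every fixed number of sweeps, detection requires $\lambda^2=\Omega(\log^2N)$, even with $\exp(N^{1/3})$ restarts. Such runs therefore find nothing on some graphs whose groups can be recovered exactly. The order $\log^2N$ is optimal: the first sweep has a sharp limit at $\lambda^2=(0.4715\ldots)\log^2N$, and we obtain its overlap explicitly.

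---

*Introduction*— Greedy maximization of modularity [1] is widely used for community detection because it is fast. A sweep through the vertices takes linear time, and implementations such as the Louvain algorithm [2] are expected to need few sweeps. It is natural to ask how strong a modular structure must be for a few sweeps to find it.

Kawamoto and Kabashima [3] estimated the *algorithmic detectability limit* of the single spin flip algorithm by an approximate count of metastable states. After rescaling, their equations depend only on the signal-to-noise ratio $\lambda^2$ defined below, and they place the limit near $\lambda^2=7$. For comparison, the information-theoretic limit is $\lambda^2=1$ [4], and exact recovery becomes possible when $\lambda^2$ is of order $\log N$ [5].

Rigorous results leave a wide gap. The guarantees for Metropolis dynamics and hill climbing from a random start [6] need an average degree that is a power of $N$. The guarantee for a two-group version of the Louvain moves [7] needs $\lambda$ to exceed $N^{1/3}$. Recent work on the related synchronous majority dynamics [8] also treats polynomial degrees.

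On the negative side, the overlap gap property [9] gives bad initial states for three or more groups, but does not concern random ones. Algorithms that inspect only small neighborhoods cannot detect communities [10], but that argument does not apply here. Modularity couples all pairs of spins. Moreover, at degrees well above $\log N$, the chains of dependence within one sweep reach a large part of the graph.

In this paper, we show that the limit for any fixed number of sweeps is of order $\log^2N$. The main result is the lower bound. An exact analysis of the first sweep then shows that its order cannot be raised. Complete proofs are given in the Supplemental Material.

*Stochastic block model*— Let $N$ be even, and let the planted assignments $t_i\in\{\pm1\}$ satisfy $\sum_it_i=0$. Each pair of vertices is connected independently with probability
$$
\frac cN(1+\theta t_it_j),\qquad \theta=\frac{1-\epsilon}{1+\epsilon},
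$$
where $\epsilon=\rho_{\rm out}/\rho_{\rm in}\in[0,1]$ as in [3]. Both $c$ and $\epsilon$ may depend on $N$. We write $A$ for the adjacency matrix and $c_i$ for the degree of $i$. For a spin configuration $s\in\{\pm1\}^N$, put
$$
\lambda=\theta\sqrt c,\qquad m=\frac1N\sum_it_is_i .
$$
The fraction of correctly assigned vertices is $(1+|m|)/2$. We write "whp" for "with probability tending to one as $N\to\infty$."

*Modularity maximization by sweeps*— With the resolution parameter $\alpha=1/(cN)$ of [3], the modularity is $Q(s)=s^{\mathsf T}Bs$ up to an additive constant. Here $B_{ij}=A_{ij}-\alpha c_ic_j$ for $i\ne j$, and $B_{ii}=0$. The local field is
$$
(Bs)_i=h_i-\zeta c_i+\alpha c_i^2s_i,\qquad h_i=\sum_jA_{ij}s_j,\qquad \zeta=\alpha\sum_jc_js_j. \tag{1}
$$

A *run* draws a uniform initial configuration and a uniform ordering of the vertices, independently of each other and of the graph. Each *sweep* visits the vertices in that order. The visited spin is flipped if this strictly increases $Q$, that is, if $s_i(Bs)_i<0$. A state in which no spin can be flipped is *metastable*. This is the simple greedy algorithm of [3], with its random choice of vertices implemented as a scan.

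*Detectability limit for a fixed number of sweeps*— Our lower bound is the following.

**Theorem 1.** *For every integer $T\ge1$ there is $\gamma>0$ with the following property. If $1\le c\le N^\gamma$ and $\lambda\le\gamma\log N$, then whp $|m|\le N^{-1/30}$ at every step of the first $T$ sweeps. Whp this holds simultaneously for $\lfloor\exp(N^{1/3})\rfloor$ independent runs on the same graph.*

In particular, $T$ sweeps fail whenever $1\le c\le\gamma^2\log^2N$, whatever the strength of the modular structure. This includes $\epsilon=0$, where no edge joins the two groups.

The mechanism is as follows. A change in one neighbor alters an update with probability $O(c^{-1/2})$. A vertex has about $c$ neighbors, and each edge transmits a fraction $\theta$ of the difference between the groups. This difference should therefore grow by at most $e^{O(\lambda)}$, starting from a negative power of $N$.

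To prove this, we show that the empirical statistics of a run nearly satisfy dynamic cavity equations [11]. We count the graphs compatible with a given trajectory and compare the count with a system of independent vertices, in the spirit of [12]. The random order lets us treat the global variable $\zeta$ as noise that is the same for both groups. We then bound only the difference between the groups, without solving the equations.

*Detectability limit of the first sweep*— The first sweep can be solved asymptotically.

**Theorem 2.** *Suppose that $c\le N^{1/10}$ and $\lambda/\log N\to\kappa\in(0,\infty]$. Put*
$$
x_0=\sqrt{\frac\pi2}\int_0^{1/(2\kappa)}e^{v^2/2}\,dv. \tag{2}
$$
*For each $x\in[0,1]$, the value of $|m|$ after $\lfloor xN\rfloor$ steps converges in probability to $\max(x-x_0,0)$. If $x_0<1$, then whp $|m|\ge1-x_0-o(1)$ from the end of the first sweep onward, and the run terminates at $s=\pm t$.*

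The condition $x_0<1$ is equivalent to $\kappa>0.6867\ldots$. The proof shows that the initial overlap, of order $N^{-1/2}$, is multiplied by $e^{\lambda(z(x)+o(1))}$ until it reaches order $1/\lambda$. Here
$$
z'(x)=\sqrt{2/\pi}\,e^{-z(x)^2/2},\qquad z(0)=0. \tag{3}
$$
From then on, almost every visited vertex joins its planted group, up to a global flip.

Equation (3) also describes the reaction field that holds an unvisited spin in place. In that role it is the first-sweep case of the equations of Dandi *et al.* [13] for the Sherrington–Kirkpatrick model. Our proof uses the differential equation method [14]. Sequential amplification of a chance imbalance was used for a different algorithm by Condon and Karp [15].

*Discussion*— For every fixed $T$, and for degrees in the range of both theorems, the algorithmic detectability limit is $\lambda^2=\Theta(\log^2N)$. It lies a factor of order $\log N$ above the exact recovery threshold. Theorem 1 also covers runs that stop when a sweep raises $Q/(cN)$ by less than a fixed tolerance. Indeed, $Q/(cN)$ is bounded whp, so these runs make a bounded number of sweeps.

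We have not proved failure for a run that continues to a metastable state with no bound on the number of sweeps. What follows for such runs is that a constant limit, such as that of [3], can hold only if the number of sweeps diverges with $N$. The sharp constant for $T\ge2$ remains open, and our proofs do not cover vertices sampled with replacement.

---

# Supplemental Material

## I. Derivation of the lower bound

In this section, $C$ and $\delta$ are positive constants that depend only on $T$ and may change between occurrences. Put
$$
K=2\lceil N^{1/10}\rceil,\qquad d_*=\lceil c\log^2N\rceil .
$$
A quantity is *negligible* if it is $O(d_*^CK^{-1/2})$, and $\approx$ denotes equality up to a negligible error. We choose $\gamma$ last. In particular, every negligible quantity below will be $o(1/d_*)$.

Whp all degrees are at most $d_*$. We show that, for one run,
$$
\mathbb P\bigl(\max_ic_i\le d_*,\ \text{and } |m|>N^{-1/30}\text{ within $T$ sweeps}\bigr)\le e^{-\Omega(N^{3/5})}. \tag{S1}
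$$
A union bound over the runs then gives Theorem 1. We may take the $t_i$ independent and uniform, because conditioning on $\sum_it_i=0$ costs a factor of at most $N+1$.

### A. The record of a run

Generate the order by giving each vertex an independent uniform *slot* $u_i\in\{1,\dots,K\}$ and then ordering each slot uniformly. The *class* of $i$ is $(t_i,u_i)$. For classes $a,b$, let
$$
\theta'=\theta\Bigl(1-\frac1K\Bigr),\qquad w_{ab}=\frac{1+\theta't_at_b}{2K},\qquad \mu_{ab}=\frac{cNw_{ab}}{2K}.
$$
Then $\sum_bw_{ab}=1$ and $\mu_{ab}\ge1$. Let $n_{ab}$ be the number of edges between $a$ and $b$. By Chernoff bounds, the following hold except with probability $e^{-\Omega(N/K^4)}$:

- every class size is within a factor $1\pm1/(10K)$ of $N/(2K)$;
- $|n_{ab}-\mu_{ab}|\le cN/K^3$ whenever $a$ and $b$ lie in different slots;
- at most $cN/K$ edges lie inside slots.

Call the run *regular* if these hold and all degrees are at most $d_*$. In a regular run, the degrees sum to $cN(1+O(1/K))$, so $|\zeta|\le2$. Both $m$ and $\zeta$ change negligibly while one slot is scanned.

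By (1), an update depends on $\zeta$ only through the sign of $h-\zeta d+\alpha d^2s$, where $|h|\le d\le d_*$ are integers and $s=\pm1$. Cut $[-2,2]$ at the zeros of these expressions with $d\ge1$, and at the multiples of $1/d_*$. Regard each cut point as a cell of its own, and fix a representative of each of the $O(d_*^2)$ cells.

The *mark* $g_{i\ell}$ is the representative of the value of $\zeta$ when $i$ is visited in sweep $\ell$. It lies within $1/d_*$ of $\zeta$ and gives the same decision. The *history* of $i$ is $\sigma_i=(\sigma_{i0},\dots,\sigma_{iT})$, where the bit $\sigma_{i\ell}$ is its spin after $\ell$ sweeps.

The *record* of the run gives the class, marks and history of each vertex, together with a list that has one entry for each neighbor, in uniformly random order. An entry states the class and history of the neighbor and whether it is visited earlier or later. It does not identify the neighbor.

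A record determines two sets of parameters. First, $\rho_u$ is the empirical law of the mark vectors $(g_{i1},\dots,g_{iT})$ in slot $u$, with both groups pooled.

Second, let $a$ lie in an earlier slot than $b$. Let $f_{ab}(\sigma,\sigma')$ be the empirical law of the two histories on the edges between them (uniform if there are none). Expand it by the chain rule in the time order $\sigma_0,\sigma'_0,\sigma_1,\sigma'_1,\dots$, setting undefined conditional probabilities to $1/2$. Collecting the factors for each endpoint gives the causal factorization [16]
$$
f_{ab}(\sigma,\sigma')=\nu_{a\to b}(\sigma\Vert\sigma')\,\nu_{b\to a}(\sigma'\Vert\sigma). \tag{S2}
$$
Each kernel is a probability law in its first argument, and generates each bit from earlier bits only. Kernels can therefore be truncated at any bit, and (S2) holds for every such prefix.

### B. Comparison with independent vertices

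For fixed $(\nu,\rho)$, define a *reference vertex* as follows.

1. Draw a uniform class $a=(t,u)$, a uniform initial spin, and a mark vector from $\rho_u$.
2. Draw a Poisson$(c)$ number of list entries, with independent classes of law $w_{ab}$.
3. Give each entry in slot $u$ a uniform history, and declare it earlier or later by a fair coin.
4. Generate all other bits in time order. Entries of class $b$ follow $\nu_{b\to a}$, with independent randomness. The vertex follows the greedy rule, with its marks in place of $\zeta$.

For degrees $d>d_*$, we replace $\alpha d^2$ in the rule by $\alpha d_*^2$, so that this term is always at most $1$. Let $R_{\nu,\rho}$ be the law of $N$ independent reference vertices.

**Lemma 1.** *If $\xi$ is the record of a regular run and has parameters $(\nu,\rho)$, then*
$$
\mathbb P(\text{record}=\xi)\le e^{C(cN/K)\log N}R_{\nu,\rho}(\xi).
$$

*Proof.* The classes and initial spins have the same probability under both laws. Condition on them, and regard the histories and degrees in $\xi$ as prescribed. Two independent events must then occur. The orders inside the slots must produce the prescribed marks, and the graph must fit the prescribed lists. We drop the constraint that the orders fit the earlier/later flags.

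*The marks.* Reveal the order in a slot one vertex at a time. The vertices already placed, with their prescribed histories and degrees, determine the value of $\zeta$ at the next position in all $T$ sweeps. They therefore determine the mark vector $g$ that the next vertex must have.

Suppose that $n$ vertices remain, of which $n_g$ have prescribed mark vector $g$. The next step succeeds with probability $n_g/n$. By induction on $n$, all remaining steps succeed with probability at most $\prod_gn_g!/n!$. By Stirling's formula, all marks are correct with probability at most
$$
N^{CKd_*^{2T}}\prod_i\rho_{u_i}(g_i).
$$
The prefactor is at most $e^{N/K}$ for small $\gamma$.

*The lists.* The connection probability between $a$ and $b$ is at most $(1+1/K)(cw_{ab})^2/\mu_{ab}$. The connection probabilities of all pairs sum to at least $cN/2-c$. A fixed graph with $O(cN)$ edges, together with fixed orders of its lists, thus has probability at most
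$$
e^{-cN/2+O(cN/K)}\prod_i\frac1{c_i!}\prod_{\text{edges}}\frac{(cw_{ab})^2}{\mu_{ab}}. \tag{S3}
$$

Each such object that fits $\xi$ gives a different pairing of the list entries. The entries for edges inside slots have at most $e^{C(cN/K)\log N}$ pairings. For classes $a,b$ in different slots, the number of pairings is
$$
\prod_{\sigma,\sigma'}\bigl(n_{ab}f_{ab}(\sigma,\sigma')\bigr)!\ \le\ N^C\Bigl(\frac{n_{ab}}e\Bigr)^{n_{ab}}\prod_{\text{edges between }a,b}f_{ab}(\sigma,\sigma'). \tag{S4}
$$

Under $R_{\nu,\rho}$, the histories in $\xi$ obey the update rule, and the lists contribute the factor
$$
e^{-cN}\prod_i\frac1{c_i!}\prod_{\text{edges}}(cw_{ab})^2f_{ab}(\sigma,\sigma').
$$
Here we used (S2), and $f_{ab}$ is to be read as $4^{-T-2}$ for an edge inside a slot.

Over unordered pairs of classes in different slots, $\sum\mu_{ab}=(1-1/K)cN/2$. The logarithm of the ratio of the two probabilities is therefore at most
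$$
C\frac{cN}K\log N+\sum\Bigl(n_{ab}\log\frac{n_{ab}}{\mu_{ab}}-n_{ab}+\mu_{ab}\Bigr).
$$
Each summand is at most $C|n_{ab}-\mu_{ab}|\log N$. Regularity completes the proof. ∎

### C. Self-consistent equations

At the first $\ell$ updates of a vertex, a neighbor with history $\sigma'$ shows a *pattern* $p\in\{\pm1\}^\ell$. The pattern is $(\sigma'_1,\dots,\sigma'_\ell)$ if the neighbor is earlier, and $(\sigma'_0,\dots,\sigma'_{\ell-1})$ if it is later.

For a class $a=(t,u)$ and a fixed history $\sigma$ through bit $\ell$, let $X_p$ be independent Poisson variables with means
$$
I_p(a,\sigma)=c\sum_bw_{ab}\,\nu_{b\to a}(p\Vert\sigma),\qquad \sum_pI_p=c. \tag{S5}
$$
For $b$ in slot $u$, the pattern is uniform. Summing over lists shows that a reference vertex of class $a$ has history $\sigma$ with probability
$$
\Gamma_a(\sigma)=\tfrac12\,\mathbb P\bigl(\sigma\text{ obeys the rule, given $X_p$ neighbors of each pattern and marks from }\rho_u\bigr). \tag{S6}
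$$

For $b$ in another slot, define $\Gamma_{a\to b}(\sigma\Vert\sigma')$ by the same formula with one additional neighbor of class $b$ and history $\sigma'$. It depends on $b$ only through whether $b$ is earlier or later than $a$. By the Poisson size-bias identity, the expected number under $R_{\nu,\rho}$ of entries $(b,\sigma')$ at vertices $(a,\sigma)$ is
$$
\mu_{ab}\,\nu_{b\to a}(\sigma'\Vert\sigma)\,\Gamma_{a\to b}(\sigma\Vert\sigma').
$$

We write $\langle\cdot\rangle$ for the sum over ordered pairs $(a,b)$ in different slots with weights $w_{ab}/(2K)$.

**Lemma 2.** *Except on an event of probability at most $e^{-N/K}$, a regular run satisfies the following with its own parameters. For every prefix,*
$$
\Bigl\langle\sum_{\sigma,\sigma'}\nu_{b\to a}(\sigma'\Vert\sigma)\,\bigl|\nu_{a\to b}(\sigma\Vert\sigma')-\Gamma_{a\to b}(\sigma\Vert\sigma')\bigr|\Bigr\rangle\approx0. \tag{S7}
$$
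*Moreover, the empirical law of $(a,\sigma)$ over the vertices is at negligible $\ell^1$ distance from $\Gamma_a(\sigma)/(2K)$.*

*Proof.* Fix $(\nu,\rho)$, and consider the $O(K^2)$ counts of entries and of vertices under $R_{\nu,\rho}$. Discard the vertices of degree above $d_*$. This changes the expected counts by $o(1)$ in total.

Any signed sum of the counts is now a sum of $N$ independent terms bounded by $d_*+1$. Apply Hoeffding's inequality and take a union bound over the signs. The $\ell^1$ deviation of the counts from their means exceeds $Nd_*^2/\sqrt K$ with probability $e^{-\Omega(d_*^2N/K)}$.

The parameters are determined by $O(K^2+Kd_*^{2T})$ integers of size at most $N^2$, so they take at most $e^{N/K}$ values. Sum over these values and apply Lemma 1. Since $d_*^2\gg c\log N$, the total is at most $e^{-N/K}$.

In an actual record, the entry counts are $n_{ab}f_{ab}$, and $\sum|n_{ab}-\mu_{ab}|=O(cN/K)$. Equation (S2) now gives (S7). Passing to a prefix cannot increase an $\ell^1$ distance. ∎

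From here on the argument is deterministic. We fix a regular run that satisfies Lemma 2.

### D. Removing the weights

Equation (S7) says little about histories that are rare. We next show that, for almost all classes, no history is rare.

**Lemma 3.** *Let $\ell\le T$. Let $X_p$, $p\in\{\pm1\}^\ell$, be independent Poisson variables whose means $I_p$ sum to $c\ge1$. Suppose that the marks satisfy $|g_j|\le1-\delta$ for $j\le\ell$.*

*(i) Adding at most two neighbors changes the probability that a given history obeys the rule by $O(c^{-1/2})$. With at most one added neighbor, the derivative of this probability in each $I_p$ is $O(c^{-1/2})$.*

*(ii) Suppose also that $I_p\ge\delta c$ for all $p$, and that $|\sum_pI_p(p_j-g_j)|\le C\sqrt c$ for all $j$. Then every history obeys the rule with probability bounded below, for any one added neighbor.*

*The bounds depend only on $T$, $\delta$ and $C$.*

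*Proof.* Put
$$
F_j=\sum_pX_p(p_j-g_j)=(1-g_j)X^+-(1+g_j)X^-,
$$
where $X^\pm$ counts the neighbors with $p_j=\pm1$. These are independent Poisson variables, and one has mean at least $c/2$. Its point probabilities are $O(c^{-1/2})$, so $\mathbb P(|F_j|\le5)=O(c^{-1/2})$.

The added neighbors and the last term of (1) contribute at most $5$ to the field. They are therefore irrelevant when all $|F_j|>5$. Differentiation in $I_p$ gives the expected effect of adding one neighbor of pattern $p$. This proves (i).

For (ii), let $q=(\sigma_1,\dots,\sigma_\ell)$. For any fixed $L$, consider the event
$$
X_q\ge I_q+L\sqrt c,\qquad |X_p-I_p|\le2\sqrt c\quad(p\ne q).
$$
Its probability is bounded below uniformly in $c\ge1$. For $p\ne q$ this follows from Chebyshev's inequality. For $X_q$ it follows from the central limit theorem when $c$ is large, and from positivity of the Poisson probabilities when $c$ is bounded. On this event,
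$$
q_jF_j\ge(\delta L-C-2^{\ell+2})\sqrt c>5
$$
for every $j$, provided that $L$ is large. ∎

Stop the run at the end of the first slot scan during which $|m|>1/d_*$, or after $T$ sweeps if there is none. In what follows, we consider only bits and marks produced up to this stopping point.

**Lemma 4.** *All marks have absolute value at most $1-\delta$. For all but a negligible fraction of the classes $a$, we have $\Gamma_{a\to b}(\sigma\Vert\sigma')\ge\delta$ for all $b,\sigma,\sigma'$. Finally,*
$$
\Bigl\langle\max_{\sigma,\sigma'}\bigl|\nu_{a\to b}(\sigma\Vert\sigma')-\Gamma_{a\to b}(\sigma\Vert\sigma')\bigr|\Bigr\rangle\approx0. \tag{S8}
$$

*Proof.* We use induction on the bit $\ell$ through which the kernels are taken. Two observations are used repeatedly.

First, the lower bound on $\Gamma$ and (S8) imply, by Markov's inequality, that the corresponding $\nu$ is at least $\delta/2$ outside a set of pairs of negligible weight. Second, such a lower bound on $\nu_{b\to a}$ lets us remove that factor from (S7). This gives (S8) through the next bit of $a$.

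For $\ell=0$, we have $\Gamma=1/2$. If $a$ is earlier than $b$, the weight in (S7) is an empty product, and (S8) follows. The two observations then give (S8) for $a$ later than $b$.

Assume the claims through bit $\ell-1$. The observations give (S8) through bit $\ell$ for $a$ earlier than $b$. Thus (S8) is available for every kernel that enters (S5) at the first $\ell$ updates. Call $a$ *typical* if the errors of its incoming kernels, summed with weights $w_{ab}$, total at most $1/d_*$. By Markov's inequality, all but a negligible fraction of the classes are typical.

*The first half of the slots.* While these are scanned in sweep $\ell$, the vertices in the second half keep their bit $\ell-1$. By (S2) and the induction hypothesis, those with either value of this bit have total degree at least $\delta cN$. Hence $|\zeta|\le1-\delta$ throughout this period, and the same holds for the marks. Lemma 3(i) therefore applies to all updates so far.

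At the start of any slot scan so far, let $x_b$ be the mean under $\Gamma_b$ of the current bit of class $b$. Lemma 3(i) gives $\Gamma_{b\to a}=\Gamma_b+O(c^{-1/2})$. Counting vertices and list entries by Lemma 2, we obtain
$$
m\approx\frac1{2K}\sum_bt_bx_b,\qquad \zeta=\frac1{2K}\sum_bx_b+O(c^{-1/2}). \tag{S9}
$$

Let $a$ be a typical class in the first half. For every $\sigma$, every $j\le\ell$, and every mark vector in the support of $\rho_u$, it follows that
$$
\frac1c\sum_pI_p(a,\sigma)\,p_j=\sum_bw_{ab}x_b+O(c^{-1/2})=\zeta+\theta't_am+O(c^{-1/2})=g_j+O(c^{-1/2}).
$$
Here $x_b$, $\zeta$ and $m$ are evaluated just before the slot of $a$ in sweep $j$, when $|m|\le1/d_*$.

The classes in the second half show their bits $0,\dots,\ell-1$. By the induction hypothesis and typicality, they alone contribute at least $\delta c$ to each $I_p$. Lemma 3(ii) now gives $\Gamma_{a\to b}\ge\delta$ through bit $\ell$.

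*The second half of the slots.* The vertices in the first half now keep their bit $\ell$. Apply (S2) to the edges between the halves, using the bound just proved. Both values of that bit again carry total degree at least $\delta cN$, which bounds the marks.

The classes in the first half show their bits $1,\dots,\ell$, and contribute at least $\delta c$ to each $I_p$. The estimate of the mean is unchanged. Hence $\Gamma_{a\to b}\ge\delta$ through bit $\ell$ for the typical classes in the second half.

Finally, the two observations give (S8) through bit $\ell$ for $a$ later than $b$. The induction has $T$ steps, so all constants and powers of $d_*$ depend only on $T$. ∎

### E. Growth of the difference between the groups

Number the slot scans in time order by $\tau\le TK$. If $\tau$ is the scan of slot $u$ in sweep $\ell$, put
$$
\Lambda_\tau=\max\bigl|\Gamma_{(+,u)\to b}(\sigma\Vert\sigma')-\Gamma_{(-,u)\to b}(\sigma\Vert\sigma')\bigr|.
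$$
The maximum is over $b$, $\sigma'$ and histories $\sigma$ through bit $\ell$, and includes the case of no added neighbor.

The two classes of a slot have the same mark law. By (S6), their kernels are therefore values of the same function of the intensities. Apply Lemma 3(i) along the segment between the two intensity vectors:
$$
\Lambda_\tau\le\frac C{\sqrt c}\max_\sigma\sum_p\bigl|I_p((+,u),\sigma)-I_p((-,u),\sigma)\bigr|.
$$

Replace $\nu$ by $\Gamma$ in (S5). The kernel $\Gamma_{b\to a}$ does not depend on $t_a$, and $w_{(+,u)b}-w_{(-,u)b}=\theta't_b/K$. The difference of the intensities becomes
$$
\frac{c\theta'}K\sum_{u'\ne u}\Bigl[\Gamma_{(+,u')\to a}(p\Vert\sigma)-\Gamma_{(-,u')\to a}(p\Vert\sigma)\Bigr].
$$
Each term involves only bits produced before $\tau$, and vanishes if it involves only bit $0$. Consequently,
$$
\Lambda_\tau\le\frac{C\lambda}K\sum_{\tau'<\tau}\Lambda_{\tau'}+r_\tau,\qquad \frac1K\sum_\tau r_\tau\approx0,
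$$
where $r_\tau\ge0$ is the replacement error, controlled by (S8). Iteration gives
$$
\frac1K\sum_\tau\Lambda_\tau\le\Bigl(1+\frac{C\lambda}K\Bigr)^{TK}\frac1K\sum_\tau r_\tau .
$$

Combine this with the first relation in (S9), which Lemma 2 gives at every slot boundary. At every step up to the stopping point,
$$
|m|\le Ce^{C\lambda}d_*^CK^{-1/2}.
$$
For small $\gamma$, the right side is at most $N^{-1/30}$, which is less than $1/d_*$. The run was therefore not stopped early. This proves (S1) and Theorem 1. ∎

## II. Derivation of the overlap in the first sweep

Assume the hypotheses of Theorem 2, so that $c\ge\lambda^2=\Omega(\log^2N)$. Fix $\eta>0$ and consider the steps $n\le(1-\eta)N$. The remaining steps change $m$ by at most $2\eta+o(1)$, and we let $\eta\to0$ at the end. Constants may depend on $\eta$. Put $\omega=\sqrt{(\log N)/N}$.

### A. Exposure of the graph

We now divide the *unvisited* vertices into four classes $a=(t_a,s_a)$, according to planted assignment and initial spin. Let $n_a$ be their sizes. After $n$ steps, we condition on the following data:

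- the planted assignments, the initial spins, and the order so far;
- the edges among the visited vertices;
- the number of edges from each visited vertex to each class;
- the number of edges between each pair of classes and inside each class.

These data determine their own earlier values, the run so far, and $\zeta$. All graphs compatible with them are equally likely.

Let $\hat p_{ab}$ be the edge density between $a$ and $b$. Let $\mu_a^\pm$ be the average, over class $a$, of the number of neighbors with current spin $\pm1$. The order is independent of the graph, so Chernoff bounds show that whp, at all steps considered,
$$
n_a=\frac{N-n}4(1+O(\omega)),\qquad N\hat p_{ab}=c(1+\theta t_at_b)+O(\sqrt c\,\omega),\qquad \mu_a^++\mu_a^-=c+O(\sqrt c\,\omega), \tag{S10}
$$
and all visited vertices have degree at most $2c$. We stop the process if any of these conditions fails.

Suppose that the next vertex $i$ has class $b$. Its adjacencies to the visited vertices are independent, each with probability $O(c/N)$. Its numbers $k_a$ of neighbors in the four classes are hypergeometric, with means $\hat p_{ab}(n_a-\delta_{ab})$, where $\delta_{ab}$ is the Kronecker delta. They are independent of one another and of those adjacencies.

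A hypergeometric variable is distributed as a sum of independent Bernoulli variables [17]. By Le Cam's inequality, the total variation distance between such a sum and the Poisson variable of the same mean is at most its mean minus its variance. Here this is $O(c^2/N)$. The same bound holds for the numbers of visited neighbors of each spin.

Define the order parameters
$$
H_a=\mu_a^+-\mu_a^-,\qquad U_a=\frac{H_a-c\zeta}{\sqrt c},\qquad v_s=\frac{U_{+,s}+U_{-,s}}2,\qquad y_s=\frac{U_{+,s}-U_{-,s}}{2\lambda}.
$$
If the spin of $i$ goes from $s_i$ to $s_i'$, the exact increments are
$$
\Delta H_a=\frac{\delta_{ab}(H_a-h_i)+k_a(s_i'-s_i)}{n_a-\delta_{ab}},\qquad \Delta\zeta=\frac{c_i(s_i'-s_i)}{cN},\qquad \Delta m=\frac{t_i(s_i'-s_i)}N. \tag{S11}
$$

Let $m_0$ be the initial value of $m$. By symmetry we take $m_0\ge0$. Whp
$$
N^{-1/2}(\log N)^{-1/4}\le m_0\le N^{-1/2}\log N. \tag{S12}
$$
By (S10), initially $U_a=t_a\lambda m_0+O(\omega)$ and $\zeta=O(\omega)$. In particular, $y_s(0)=(1+o(1))m_0$.

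### B. Evolution of the order parameters

We first give a rough bound that holds at all steps considered. Given the class $b$, each of
$$
h_i-H_b,\qquad c_i-c,\qquad \frac{Nk_a}{n_a-\delta_{ab}}-c(1+\theta t_at_b)
$$
has conditional $L^2$ norm $O(\sqrt c)$. By (S11), the increments of $U_a-t_a\lambda m$ have conditional $L^2$ norm $O(1/N)$. Their conditional means sum to $O(1)$, and their martingale part is $o(1)$ whp by Doob's inequality. Hence there is a constant $C_0$ such that whp, at all steps,
$$
|U_a-t_a\lambda m|\le C_0. \tag{S13}
$$
The increments of $v_s$, $y_s$ and $\zeta$ also have conditional $L^2$ norm $O(1/N)$.

For finer estimates, fix a large constant $J$, and suppose that $|\zeta|\le1/2$ and all $|U_a|\le J+2$. Let $\psi_b(r)$ be the mean new spin of a vertex that has spin $s_b$, independent Poisson$(\mu_b^\pm)$ numbers of neighbors of each sign, and one added neighbor of sign $r$. Put $\pi_b=n_b/(N-n)$.

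The term $H_b-h_i$ has conditional mean zero. The Poisson approximation and the size-bias identity therefore give the conditional drifts
$$
\begin{aligned}
N\,\mathbb E\Delta H_a&=\sum_b\pi_bN\hat p_{ab}\,[\psi_b(s_a)-s_b]+O(c^3/N),\\
cN\,\mathbb E\Delta\zeta&=\sum_b\pi_b\sum_{r=\pm}\mu_b^r\,[\psi_b(r)-s_b]+O(c^3/N).
\end{aligned} \tag{S14}
$$
Here counts above $20c$ contribute $e^{-\Omega(c)}=o(1/N)$. Note that $c^3/N=o(\omega)$.

Let $\varphi_\zeta$ and $\Phi_\zeta$ be the density and distribution function of a centered normal variable of variance $1-\zeta^2$. Condition on the degree, which is $c(1+o(1))$ except with probability $o(c^{-1/2})$. The number of positive neighbors is then binomial, with variance $(1+o(1))c(1-\zeta^2)/4$.

Changing the sign of the added neighbor changes the decision for exactly one value of this number. That value lies at distance $\sqrt c\,(|U_b|/2+o(1))$ from the mean. The local and integral central limit theorems give, uniformly,
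$$
\psi_b(+)-\psi_b(-)=\frac4{\sqrt c}\bigl[\varphi_\zeta(U_b)+o(1)\bigr],\qquad \psi_b(r)=2\Phi_\zeta(U_b)-1+o(1). \tag{S15}
$$
At fixed $\mu_b^++\mu_b^-$, the derivative of $\psi_b(r)$ in $H_b$ is half the effect of changing the sign of a second added neighbor. It thus equals $2c^{-1/2}[\varphi_\zeta(U_b)+o(1)]$.

By (S10) and (S14),
$$
\begin{aligned}
N\,\mathbb E\Delta v_s&=\frac1{4\sqrt c}\sum_b\mu_b^{-s}\,[\psi_b(s)-\psi_b(-s)]+o(1),\\
N\,\mathbb E\Delta y_s&=\frac14\sum_{r=\pm}[\psi_{(+,r)}(s)-\psi_{(-,r)}(s)]+O(\omega).
\end{aligned}
$$
In the second line we may set $\mu_b^++\mu_b^-=c$ while keeping $H_b$ fixed. This shifts Poisson means of order $c$ by $O(\sqrt c\,\omega)$, which costs $O(\omega)$ in total variation. Since $H_{+,r}-H_{-,r}=2\lambda\sqrt c\,y_r$, Eq. (S15) and the mean value theorem give
$$
N\,\mathbb E\Delta v_s=\frac{s(1-s\zeta)}2\sum_b\varphi_\zeta(U_b)+o(1),\qquad N\,\mathbb E\Delta\zeta=\frac14\sum_b[2\Phi_\zeta(U_b)-1]+o(1), \tag{S16}
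$$
$$
N\,\mathbb E\Delta y_s=\lambda\sum_{r=\pm}\bigl[\varphi_\zeta(\tilde v_{sr})+o(1)\bigr]y_r+O(\omega),\qquad |\tilde v_{sr}-v_r|\le\lambda|y_r|. \tag{S17}
$$

### C. Amplification of the initial overlap

Let $z$ solve (3). Let $n_J$ be the first step at which one of the following holds:
$$
\lambda\max_s|y_s|\ge J,\qquad |\zeta|+\sum_s|v_s-sz(n/N)|\ge\tfrac12,\qquad n\ge(1-\eta)N.
$$
Before $n_J$, Eqs. (S16) and (S17) apply, and the densities in (S17) are at least a constant $\beta=\beta(J)>0$.

Let $M_s(n)$ be the martingale part of $y_s$. By the Hájek–Rényi inequality for martingales,
$$
\max_n\frac{|M_s(n)|}{1+\lambda n/N}=O_{\mathbb P}\bigl((\lambda N)^{-1/2}\bigr).
$$
By (S12), this is $o(m_0)$ whp, and so is $\omega/\lambda$.

Put $\tilde y_s=y_s-M_s$. Suppose that $\tilde y_s\ge(m_0/2)(1+\beta\lambda n/N)$ for both $s$, as is true initially. Then $M_s$ and $\omega/\lambda$ are $o(\min_r\tilde y_r)$, and (S17) becomes
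$$
\Delta\tilde y_s=\frac\lambda N\sum_r\bigl[\varphi_\zeta(\tilde v_{sr})+o(1)\bigr]\tilde y_r. \tag{S18}
$$
Each $\tilde y_s$ is thus multiplied by at least $1+\beta\lambda/N$, which preserves the supposed bound. By induction, (S18) holds until $n_J$, and $y_s=(1+o(1))\tilde y_s$. Summing a geometric series backward from $n_J$ gives
$$
\frac1N\sum_{n<n_J}\lambda\max_s|y_s(n)|=O(1/\lambda)=o(1). \tag{S19}
$$

The leading terms in (S16) are Lipschitz functions of $\zeta$ and $U_{t,s}=v_s+t\lambda y_s$. By (S19), setting $y_s=0$ in them causes a total error of $o(1)$. The resulting differential equations have the solution $v_s=sz(x)$, $\zeta=0$. The martingale parts are $o(1)$ whp, so Gronwall's inequality gives
$$
\max_{n\le n_J}\Bigl(|\zeta|+\sum_s|v_s-sz(n/N)|\Bigr)=o(1).
$$
In particular, the second stopping condition does not occur.

Now sum (S18) over $s$, take logarithms, and use (S19) and $z'=2\varphi_0(z)$. Uniformly for $n\le n_J$,
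$$
\log\frac{y_+(n)+y_-(n)}{2m_0}=\lambda\,[z(n/N)+o(1)].
$$
By (S12), $\lambda^{-1}\log[J/(\lambda m_0)]\to1/(2\kappa)$. Equations (2) and (3) say that $z(x_0)=1/(2\kappa)$. Hence
$$
n_J/N\to\min(x_0,1-\eta).
$$
By (S13), $m=o(1)$ up to step $n_J$. If $x_0<1-\eta$, then $\lambda m\ge J-C_0$ at that step.

### D. The rest of the sweep

Suppose that $x_0<1-\eta$. By (S13), the local field of the next vertex is $\sqrt c\,t_i\lambda m$ plus a term of conditional $L^2$ norm $O(\sqrt c)$, with a constant independent of $J$. As long as $m>0$, Chebyshev's inequality gives $\mathbb P(s_i'\ne t_i)=O((\lambda m)^{-2})$. Also $\mathbb E\,t_is_i=O(\omega)$ by (S10).

Thus $Nm$ has increments bounded by $2$, with conditional mean
$$
1-O((\lambda m)^{-2})+O(\omega).
$$
Choose $J\ge2C_0+2$ so large that this mean is at least $1/2$ whenever $\lambda m\ge J/2$.

Stop if $\lambda m$ falls below $J/2$. By Azuma's inequality and a union bound, whp the martingale part after $j$ further steps is at least $-j/4-N/\lambda$ for every $j$. So $\lambda m$ never falls below $J/2$, and it exceeds $\sqrt\lambda$ from $O(N/\sqrt\lambda)$ steps onward. The conditional mean is then $1-o(1)$, and another application of Azuma's inequality gives $m=n/N-x_0+o(1)$. Letting $\eta\to0$ proves the first assertion of Theorem 2.

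### E. The final metastable state

Assume that $x_0<1$. We use the following result [18]. If the edges are independent, all connection probabilities are at most $d/N$, and $d\ge\log N$, then whp $\|A-\mathbb EA\|=O(\sqrt d)$.

Applying $A-\mathbb EA$ to the all-ones vector gives $\sum_i(c_i-c)^2=O(cN)$. It follows that
$$
\Bigl\|B-\frac{\theta c}Ntt^{\mathsf T}\Bigr\|=O(\sqrt c). \tag{S20}
$$
Hence $Q(s)=\theta cN[m^2+O(1/\lambda)]$ for all $s$. Since $Q$ never decreases, $|m|\ge1-x_0-o(1)$ from the end of the first sweep onward.

Every flip increases $Q$, so the run ends in a metastable state $s$. After a global flip, we may assume that its $m$ is positive. Let $W=\{i:s_i\ne t_i\}$ and $w=(t-s)/2$. Summing $s_i(Bs)_i\ge0$ over $W$ gives $w^{\mathsf T}Bs\le0$. By (S20),
$$
\theta cm|W|\le O\bigl(\sqrt{cN|W|}\bigr),
$$
so $|W|=O(N/\lambda^2)=o(N)$.

Next, $|\sum_jc_jt_j|=|\sum_j(c_j-c)t_j|=O(\sqrt c\,N)$. Together with Bernstein's inequality, this shows that whp, for all $i$,
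$$
t_i(Bt)_i=\theta c+O(\sqrt{c\log N})=(1+o(1))\theta c .
$$
Using (S20) once more,
$$
0\ge w^{\mathsf T}Bt-2w^{\mathsf T}Bw\ge\theta c|W|\Bigl(1-o(1)-\frac{2|W|}N-O(1/\lambda)\Bigr).
$$
Therefore $W$ is empty, which completes the proof of Theorem 2. ∎
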